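\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Diversity-Seeking Jump Games Have Equilibria\\ in Densely Occupied Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diversity-seeking jump game, agents of $k$ types live on a network and move to empty nodes in order to raise the fraction of their neighbors that belong to other types. When all agents are strategic, equilibria were known to exist on trees, on graphs of maximum degree two, and on regular graphs with one empty node. We prove that there is an absolute constant $\varepsilon>0$ such that a pure Nash equilibrium exists on {\em every} connected bipartite network in which at most an $\varepsilon$ fraction of the nodes is empty, whatever the number and the sizes of the types. On such networks, the bound on the empty nodes can be dropped if there are two types, if the third largest type occupies at most an $\varepsilon$ fraction of the nodes, if the minimum degree is at least $1/\varepsilon$, if the network is a grid, or if it is planar and sufficiently large. Existence for all games on bipartite networks remains open. For two types, we also show that the price of stability is exactly $2$ on bipartite networks, and is linear in the number of agents on general networks. The best previous lower bound was $65/62$.
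\end{abstract}

\section{Introduction}
Schelling \cite{schelling} observed that a city can become segregated even if its residents have only a mild preference for neighbors like themselves. In the game-theoretic versions of his model \cite{chauhan,echzell,agarwal}, the city is a graph, and each resident selects a node according to the composition of its neighborhood. The first thing to ask about such a game is whether the residents can be placed so that nobody wishes to move. For similarity-seeking agents who jump to empty nodes, this can be impossible even on a tree \cite{agarwal}, and it is NP-hard to decide in general \cite{kreisel}.

Narayanan, Sabbagh and Voudouris \cite{nsv} reversed the preference. In their {\em diversity-seeking jump games}, an agent wants as large a fraction of its neighbors as possible to be of other types. They proved that, if all agents are strategic, every tree has an equilibrium. They asked whether equilibria exist on all networks, named bipartite graphs and grids as classes to be studied next, and asked for better bounds on the price of stability.

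Their construction does not suggest what an equilibrium should look like on a general bipartite graph. It ends either with every agent fully satisfied, or with one dissatisfied type to which the empty nodes offer utility $0$. Neither outcome is possible on $K_{m,m}$ with three types of equal size and fewer than $m/2$ empty nodes: some type appears on both sides, and every empty node is adjacent to at least two types. In an equilibrium of this game, there are agents who are only partly satisfied, and each of them has to be at least as well off as it would be at every empty node. We construct equilibria of this kind in networks with arbitrary degrees.

\subsection{Our Contribution}
All our results concern connected networks and games in which every agent is strategic. Our main result (Theorem~\ref{thm:main}) is the following.

\begin{quote}
\em There is an absolute constant $\varepsilon>0$ such that every diversity-seeking jump game on a bipartite network with $N$ nodes, at most $\varepsilon N$ of which are empty, admits an equilibrium.
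\end{quote}

The constant does not depend on the number of types, on their sizes, or on the degrees. We do not compute it, and the proof would give a very small value. We also show that a game on a bipartite network has an equilibrium, without this bound on the empty nodes, in each of the following cases:
\begin{itemize}
\item there are two types, or there is one empty node, or at least a quarter of the nodes are empty (Theorem~\ref{thm:exact});
\item the network is a grid, a cylinder or a torus, or has maximum degree at most $3$ (Theorem~\ref{thm:exact});
\item the third largest type has at most $\varepsilon N$ agents, or all but $\varepsilon N$ nodes have degree at least $1/\varepsilon$ (Theorem~\ref{thm:main});
\item the network is planar, or excludes any other fixed minor, and is sufficiently large (Theorem~\ref{thm:minor}).
\end{itemize}
These results fall short of covering all games on bipartite networks. Section~\ref{sec:open} describes the remaining case.

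The proof fills one side of the network completely. The agents on the other side then do not affect each other, and they can be made stable by sorting the nodes. The difficulty is to keep the agents on the full side from jumping across. In the central case, we deliberately divide a second type between the sides, although dividing one would be enough to fit everybody in. For a suitable choice of the full side, this gains a factor of about $3$, while the sorting costs a factor of about $2$. The difference absorbs the errors of a random construction.

Finally, in Section~\ref{sec:pos} we determine the price of stability for two types. It is exactly $2$ on bipartite networks. On general networks it is $\Theta(n)$ for $n$ agents, and a star with two additional edges already gives the lower bound. The previous lower bound was $65/62$ \cite{nsv}.

\subsection{Related Work}
The closest work is \cite{nsv}. Besides the theorem on trees, it shows that improving jumps converge on graphs of maximum degree two, and on regular graphs and spiders with one empty node. It also shows that deciding existence is NP-hard if some agents are stubborn, that is, never move. We borrow from it the ideas of confining all types but one to single sides of the bipartition, and of surrounding empty nodes by the remaining type. To our knowledge, existence was not known for grids or for general bipartite graphs, even with two types.

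Narayanan et al.\ \cite{variety} construct equilibria on trees, cylinders and tori for a different utility, the number of other types in the neighborhood. Jump games have also been studied with single-peaked utilities \cite{friedrich} and with utilities that depend only on the number of neighbors \cite{deligkas}; equilibria may fail to exist in both models. Bil\`o et al.\ \cite{bilo} prove a tight bound of $2$ on the price of stability of single-peaked {\em swap} games with peak $1/2$ on bipartite graphs. Our Theorem~\ref{thm:pos2} is an analogue of that result and uses a similar comparison with the optimum. Bipartiteness also guarantees equilibria in binary-action games of strategic substitutes \cite{neary}, where the players have fixed positions and the number of players taking each action is free.

An assignment in which all utilities are $1$ is a proper coloring of the occupied nodes with prescribed class sizes. Our problem is therefore related to the search for large edgeless pairs of sets in bipartite graphs \cite{axenovich}, and to equitable coloring, where the surplus of one side can likewise be spread over several color classes \cite{marashdeh}. In our setting a proper coloring need not exist, as $K_{m,m}$ shows. The tail inequalities and the deletion method that we use are standard \cite{alonspencer}.

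\section{The Model and Notation}
A {\em game} consists of $n$ agents, partitioned into $k\ge2$ types of sizes $n_1\ge\dots\ge n_k\ge1$, and a connected simple graph $G$ with $N>n$ nodes, called the {\em topology}. We set $n_3=0$ if $k=2$. An {\em assignment} places the agents on distinct nodes, and leaves $e=N-n$ nodes empty. The {\em utility} of an agent is the number of adjacent agents of other types divided by the number of all adjacent agents, and is $0$ if there are no adjacent agents.

An assignment is an {\em equilibrium} if no agent can strictly increase its utility by jumping to an empty node. The new utility is evaluated after the jump, when the old node of the agent is empty. An assignment is {\em perfect} if all utilities are $1$; it is then an equilibrium. The {\em social welfare} is the sum of the utilities, and $\OPT$ is its maximum. The {\em price of stability} of a game that has an equilibrium is $\OPT$ divided by the largest welfare of an equilibrium. For a class of games we take the supremum.

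We write $\Gamma(v)$ for the neighborhood of a node and $\Gamma(S)$ for the union of the neighborhoods of the nodes in $S$. Let $d(v)=|\Gamma(v)|$ and $d(v,S)=|\Gamma(v)\cap S|$. The sides of a bipartite topology are denoted by $X$ and $Y$. A type is {\em split} in an assignment if it has agents on both sides. An agent whose type is not split has utility $1$ as soon as it is adjacent to some agent.

\section{Seeking Diversity in Bipartite Topologies}\label{sec:bipartite}
We call a game on a bipartite topology a {\em counterexample} if it has no equilibrium. In this section we determine the form that a counterexample must have, and we exclude several families. We begin with large types.

\begin{lemma}\label{lem:large}
Consider a game on a bipartite topology.
\begin{enumerate}
\item[(a)] An assignment in which one side is completely filled by a single type is an equilibrium, and the agents of all other types have utility $1$ in it.
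\item[(b)] Suppose that $n_1\ge n/2$, and place the agents not of type $1$ on a set $S$ within one side. If $|\Gamma(S)|\ge n_1$, this extends to a perfect assignment. Otherwise, every extension in which type $1$ covers $\Gamma(S)$ is an equilibrium, and the agents on $S$ have utility $1$ in it.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), and in the second case of (b), there is one type that occupies every node adjacent to an agent of another type. The agents of the other types have utility $1$, and this type would get utility $0$ at every empty node. In the first case of (b), since $|S|\le n_1$, we can place type $1$ on $n_1$ nodes of $\Gamma(S)$ that include a neighbor of each node of $S$. This assignment is perfect.
\end{proof}

\begin{lemma}\label{lem:structure}
In a counterexample, one can select a type of size $r\le n_3$, called {\em red}, and declare every other type to be {\em resident} on one of the sides, so that the following holds. Let $a$ be $|Y|$ minus the number of agents resident on $Y$, and let $b$ be $|X|$ minus the number of agents resident on $X$.
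\begin{enumerate}
\item[(P1)] There are integers $p,q\ge1$ with $r=e+p+q$, $a=e+q$ and $b=e+p$.
\item[(P2)] Each side has a resident type of size at least $r$. In particular, $|Y|\ge r+a$ and $|X|\ge r+b$.
\item[(P3)] There is an edge between $A\subseteq Y$ and $B\subseteq X$ whenever $(|A|,|B|)$ equals $(a,p)$ or $(q,b)$.
\item[(P4)] Any $e$ nodes of $X$ have more than $a$ neighbors in total, and any $e$ nodes of $Y$ have more than $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:large}(a) gives $n_1<\min\{|X|,|Y|\}$. Since the larger side has more than $n/2$ nodes, Lemma~\ref{lem:large}(b) gives $n_1<n/2$.

We claim that $G$ has no induced matching with $n_2$ edges. Otherwise, start with its $2n_2\le n$ nodes and repeatedly add a node adjacent to the current set, until the set has $n$ nodes. Call this set $O$, and assume that $|O\cap X|\ge n/2$. List the agents by type, starting with type $1$, and allocate the first $|O\cap X|$ of them to $O\cap X$ and the rest to $O\cap Y$. At most one type is split, and it is not type $1$, so it has at most $n_2$ agents. Give each of these agents its own edge of the matching, and place it at the endpoint on its side. Place the other agents arbitrarily on their sides of $O$. The assignment is perfect, a contradiction.

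Let $D_X\subseteq X$ be an inclusion-minimal set with $\Gamma(D_X)=Y$. Each of its nodes has a neighbor that is adjacent to no other node of $D_X$. These pairs form an induced matching, so $|D_X|<n_2$. In the same way, there is $D_Y\subseteq Y$ with $\Gamma(D_Y)=X$ and $|D_Y|<n_2$.

Make type $1$ resident on $X$ and type $2$ resident on $Y$. Process the other types in order, and make each resident on a side that still has room for all of its agents. If this succeeded for all types, we could place them on their sides so as to cover $D_X\cup D_Y$, which would be perfect. So let red be the first type that does not fit, and let $r\le n_3$ be its size. At this point, the remaining capacities $a_0$ of $Y$ and $b$ of $X$ are both less than $r$. If the later types have $\sigma$ agents in total, then $a_0+b=e+r+\sigma$, and hence $\sigma<a_0$. Make all later types resident on $Y$. Then $a=a_0-\sigma<r$ and $a+b=e+r$, so (P1) holds with $p=r-a$ and $q=r-b$. Types $1$ and $2$ give (P2).

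Suppose that there is no edge between $A$ and $B$, where $|A|=a$ and $|B|=p$. Place the red agents on $A\cup B$, and fill $Y\setminus A$ with the residents of $Y$. There are at least $n_2$ residents of $X$, so we can place them on $X\setminus B$ so as to cover $D_X\setminus B$. This assignment is perfect, a contradiction.

Suppose next that a set $E\subseteq X$ of $e$ nodes has $|\Gamma(E)|\le a$. Leave $E$ empty, place $a$ red agents on $Y$ so as to cover $\Gamma(E)$, place the other $p$ red agents on $X$, and place all residents on their sides. All residents have utility $1$, and a red agent would get utility $0$ on $E$. This is an equilibrium, again a contradiction. The other halves of (P3) and (P4) are symmetric.
\end{proof}

We keep this notation whenever we discuss a counterexample. The four properties are invariant under exchanging $(X,b,p)$ with $(Y,a,q)$, which we refer to as {\em renaming the sides}. They imply that $e<a<|Y|/2$ and $e<b<|X|/2$.

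The next lemma is our test for equilibria in which agents are only partly satisfied.

\begin{lemma}\label{lem:test}
Consider an assignment whose set $E$ of empty nodes is contained in $X$, and suppose that
\begin{enumerate}
\item[(C1)] every node of $Y$ has a neighbor outside $E$.
\end{enumerate}
Suppose also that for each split type, occupying $A\subseteq Y$ and $B\subseteq X$, there is $\theta\in[0,1]$ such that
\begin{enumerate}
\item[(C2)] $d(x,A)/d(x)\le d(v,A)/d(v)$ for all $x\in B$ and $v\in E$;
\item[(C3)] $d(y,B)\le\theta\, d(y,X\setminus E)$ for all $y\in A$;
\item[(C4)] $d(v,A)-1\ge\theta\,(d(v)-1)$ for all $v\in E$.
\end{enumerate}
Then the assignment is an equilibrium.
\end{lemma}

\begin{proof}
Since $Y$ is full and (C1) holds, every agent is adjacent to some agent. So we only need to consider a split type. Its agents on $B$ cannot improve, by (C2). Its agent at $y\in A$ has utility at least $1-\theta$, by (C3). Suppose that this agent jumps to $v\in E$. If $v$ is not adjacent to $y$, it gets $1-d(v,A)/d(v)\le1-\theta$, because (C4) implies $d(v,A)\ge\theta d(v)$. If $v$ is adjacent to $y$, it gets $0$ when $d(v)=1$, and otherwise it gets $1-(d(v,A)-1)/(d(v)-1)\le1-\theta$.
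\end{proof}

These lemmas already settle several classes of games of every size. By a grid, a cylinder and a torus we mean the Cartesian product of two paths, of a path and a cycle, and of two cycles, respectively.

\begin{theorem}\label{thm:exact}
A game on a bipartite topology admits an equilibrium in each of the following cases:
\begin{enumerate}
\item[(a)] $e\ge n_3-1$, which holds in particular if $k=2$ or $e\ge N/4$;
\item[(b)] $e=1$;
\item[(c)] the topology is a grid, a cylinder or a torus, or has maximum degree at most $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a counterexample. By (P1), $n_3\ge r\ge e+2$, which proves (a). Note that $e\ge N/4$ implies $n_3\le n/3\le e$.

For (b), let $\delta_X$ and $\delta_Y$ be the minimum degrees on the two sides. By (P4), $\delta_X>a\ge2$ and $\delta_Y>b\ge2$. Rename the sides so that
\[
\theta:=\frac{a-1}{\delta_X-1}\ge\frac{b-1}{\delta_Y-1}.
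\]
Leave empty a node $v\in X$ of degree $\delta_X$. Place the red agents on a set $A\subseteq\Gamma(v)$ of size $a$ and on any set $B\subseteq X\setminus\{v\}$ of size $p=b-1$. Place the residents on their sides. Conditions (C1) and (C4) are immediate. Condition (C2) holds since $d(x,A)/d(x)\le a/\delta_X$ for all $x\in X$. Condition (C3) holds since $d(y,B)\le b-1\le\theta(\delta_Y-1)$. So Lemma~\ref{lem:test} gives an equilibrium.

For (c), we may now assume that $e\ge2$, and also that $p\le q$. Then $r\ge2p+2$. By (P2) and (P3), any $p$ nodes of $X$ have more than $|Y|-a\ge2p+2$ neighbors. As $G$ is connected, $X$ can be ordered so that each node after the first shares a neighbor with an earlier node. If the maximum degree is at most $3$, the first $p$ nodes have at most $2p+1$ neighbors, a contradiction. In a grid, cylinder or torus with both dimensions at least $2$, the side $X$ is connected by diagonal steps, and diagonally adjacent nodes share two neighbors. Ordering $X$ accordingly gives $p$ nodes with at most $4+2(p-1)$ neighbors, again a contradiction.
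\end{proof}

\section{Densely Occupied Networks}\label{sec:main}
We prove the main theorem by excluding infinite sequences of counterexamples. In this section, a {\em sequence} is a sequence of counterexamples with $N\to\infty$, and asymptotic notation refers to it. We pass to subsequences freely. By Theorem~\ref{thm:exact}(b), we always have $e\ge2$.

Three different constructions are needed. In each of them, the agents that we do not mention are placed arbitrarily on the side on which they are resident. The first construction is for a red type of bounded size.

\begin{lemma}\label{lem:bounded}
There is no sequence in which $r$ is bounded.
\end{lemma}

\begin{proof}
We may assume that $e$, $p$ and $q$ are constant. Since $e\ge2$, we have $(a-1)(b-1)=(1+\gamma)^2pq$ for a constant $\gamma>0$. The product of $\frac{(a-1)|X|}{p|Y|}$ and $\frac{(b-1)|Y|}{q|X|}$ is $(1+\gamma)^2$. So, after renaming the sides, $\theta=(a-1)/|Y|$ satisfies
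\begin{equation}\label{eq:bounded}
\theta|X|\ge(1+\gamma)p.
\end{equation}
In particular, $|X|=\Theta(N)$. By (P3), fewer than $a$ nodes of $Y$ have degree at most $b$ once $|X|\ge ab+p$. Let $X'$ be $X$ without the at most $ab$ neighbors of these nodes.

We look for sets $A\subseteq Y$ and $S\subseteq X'$ of sizes $a$ and $b$ such that all edges between them are present, and $\theta(d(y)-e)\ge p$ for all $y\in A$.

\medskip\noindent
{\bf Case 1: $|Y|$ is bounded.} There is a set $Z\subseteq X'$ with $|Z|\to\infty$ whose nodes all have the same neighborhood. By (P3), this neighborhood misses fewer than $q$ nodes of $Y$, so it has at least $a$ nodes. Choose $A$ inside it and $S$ inside $Z$. The degrees in $A$ tend to infinity and $\theta$ is bounded away from $0$, as required.

\medskip\noindent
{\bf Case 2: $|Y|\to\infty$.} By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}, a bipartite graph with sides of sizes $m,m'\to\infty$ and no $K_{r,r}$, for fixed $r$, has $o(mm')$ edges. By (P3), this applies to the non-edges between $X$ and $Y$. Hence we can choose $A$ among nodes of degree $(1-o(1))|X|$, and then $S$ among their common neighbors in $X'$. The required inequality follows from \eqref{eq:bounded}.

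\medskip
In both cases, let $E$ consist of the $e$ nodes $v\in S$ with the largest values of $d(v,A)/d(v)$, and let $B=S\setminus E$. Leave $E$ empty and place the red agents on $A\cup B$. Condition (C1) holds since $E\subseteq X'$, and (C2) holds by the choice of $E$. We have $d(y,B)\le p\le\theta(d(y)-e)$ for $y\in A$, which gives (C3). Finally, $d(v,A)-1=\theta|Y|$ for $v\in E$, which gives (C4). So there is an equilibrium, a contradiction.
\end{proof}

The second construction is for a large red type that almost fits on one side.

\begin{lemma}\label{lem:lopsided}
There is no sequence with $r=\Theta(N)$ and $\min\{a,b\}=o(N)$.
\end{lemma}

\begin{proof}
Rename the sides so that $b=o(N)$. Then $e,p=o(N)$, while $a=r-p$, $|X|$ and $|Y|$ are all $\Theta(N)$. Put
\[
\theta=\frac{a}{4|Y|},\qquad \rho=\frac{2b}{|X|},\qquad D=\frac ae.
\]
Thus $\theta$ is bounded away from $0$, $\rho\to0$ and $D\to\infty$.

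Call $x\in X$ {\em typical} if $d(x)>D$, it has no neighbor of degree $1$, and it has at most $\sqrt D$ neighbors of degree less than $2/\theta$. By (P4), fewer than $e$ nodes of $X$ have degree at most $D$, and fewer than $e$ nodes of $Y$ have degree $1$. The nodes of degree less than $2/\theta$ are incident to $O(N)$ edges. Hence all but $o(N)$ nodes of $X$ are typical.

Choose independently and uniformly a set $S\subseteq X$ of size $2b$ and a set $A_0\subseteq Y$ of size $a$. Call $y\in Y$ {\em crowded} if $d(y,S)>\theta d(y)$. By Markov's inequality this has probability at most $\rho/\theta=o(1)$. So, with probability $1-o(1)$, at least $|Y|/2\ge a$ nodes of $Y$ are uncrowded.

Call $x\in S$ {\em good} if it is typical and has at least $\theta d(x)+1$ uncrowded neighbors in $A_0$. Fix a typical $x$ and condition on $x\in S$. A neighbor $y$ with $d(y)\ge2/\theta$ is crowded only if $d(y,S\setminus\{x\})>\theta d(y)/2$. The conditional mean of $d(y,S\setminus\{x\})$ is at most $\rho d(y)$, so this has probability at most $2\rho/\theta$. The expected number of crowded neighbors of $x$ is therefore at most
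\[
\sqrt D+2\rho\, d(x)/\theta=o(d(x)).
\]
So, with probability $1-o(1)$, there are at most $\theta d(x)$ of them. The variable $d(x,A_0)$ is hypergeometric, with mean $4\theta d(x)$ and variance at most its mean. By Chebyshev's inequality, it is at least $3\theta d(x)$ with probability $1-o(1)$. Thus $x$ is good with conditional probability $1-o(1)$, uniformly over typical $x$. It follows that the expected number of nodes of $S$ that are not good is $o(\rho N)=o(b)$.

The expected number of nodes $y\in Y$ with $d(y)\ge2$ and $\Gamma(y)\subseteq S$ is at most $\rho^2|Y|=o(b)$. Delete from $S$ one neighbor of each such $y$, and all nodes that are not good. With probability $1-o(1)$, at least $b$ nodes remain.

Fix an outcome with at least $b$ remaining nodes and at least $a$ uncrowded nodes. Let $S'$ consist of $b$ remaining nodes. Let $A$ be a set of $a$ uncrowded nodes that includes all uncrowded nodes of $A_0$. Let $E$ consist of the $e$ nodes $v\in S'$ with the largest values of $d(v,A)/d(v)$, and let $B=S'\setminus E$. Leave $E$ empty and place the red agents on $A\cup B$.

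No node of $Y$ has all its neighbors in $S'$, so (C1) holds. Condition (C2) holds by the choice of $E$, and (C4) holds because the nodes of $E$ are good. Every $y\in A$ is uncrowded, so
\[
d(y,B)\le\theta d(y)-d(y,E)\le\theta\, d(y,X\setminus E).
\]
This is (C3), and Lemma~\ref{lem:test} gives a contradiction.
\end{proof}

The third construction is the central one. Call a node $x\in X$ {\em $K$-light} if $d(x)\le K|Y|/r$, and a node $y\in Y$ {\em $K$-light} if $d(y)\le K|X|/r$. In other words, a node is $K$-light if it expects at most $K$ neighbors among $r$ random nodes of the opposite side.

\begin{lemma}\label{lem:heavy}
There is no sequence in which $r\to\infty$ and, for every fixed $K$, only $o(N)$ nodes are $K$-light.
\end{lemma}

\begin{proof}
Let $K\to\infty$ so slowly that only $o(N)$ nodes are $K$-light, and call these nodes light. We construct an equilibrium in five steps.

\medskip\noindent
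{\bf Step 1: Choosing the full side.} Let
\[
Q=\frac{r-\lceil p/2\rceil}{\lceil p/2\rceil}\cdot\frac{|X|-e}{|Y|},
\qquad
Q'=\frac{r-\lceil q/2\rceil}{\lceil q/2\rceil}\cdot\frac{|Y|-e}{|X|}.
\]
By (P1) and (P2), we have $|Y|\ge2r-p$ and $2r-p-e=e+p+2q\ge r$. As $r\to\infty$,
\[
\frac{r-\lceil p/2\rceil}{\lceil p/2\rceil}\cdot\frac{|Y|-e}{|Y|}
\ge\frac{2r-p-1}{p+1}\cdot\frac{e+p+2q}{2r-p}
\ge(1-o(1))\left(1+2\,\frac{q+1}{p+1}\right).
\]
Multiply this by the symmetric inequality. Since $(1+2z)(1+2/z)\ge9$ for all $z>0$, we obtain $QQ'\ge9-o(1)$.

If one side is at least five times as large as the other, name it $X$. The first factor of $Q$ is at least $1$ and $|X|-e\ge|X|/2$, so $Q\ge5/2$. Otherwise, rename the sides so that $Q\ge Q'$. In both cases, eventually
\begin{equation}\label{eq:side}
Q\ge\tfrac52,\qquad |X|\ge|Y|/5,\qquad |X|-e\ge|X|/2\ge N/12.
\end{equation}

Let {\em blue} be a type of size at least $r$ that is resident on $Y$. We will put $\lceil p/2\rceil$ red agents and $\lfloor p/2\rfloor$ blue agents on $X$. The other red and blue agents and the remaining residents of $Y$ then fill $Y$ exactly. We use the index $i=1$ for red and $i=2$ for blue. Let $\tau_i$ be the fraction of $Y$ that the respective type will occupy. Then
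\begin{equation}\label{eq:tau}
\tau_i\ge\frac{r-\lceil p/2\rceil}{|Y|}\ge\frac{r}{2|Y|},
\qquad\text{and}\qquad
\tau_i(|X|-e)\ge\tfrac52\lceil p/2\rceil.
\end{equation}
Consequently, $\tau_i d(v)\ge K/10$ for every node $v$ that is not light, on either side. Set $\theta_i=0.95\,\tau_i$.

\medskip\noindent
{\bf Step 2: Reserving nodes that stay occupied.} Include each node of $X$ in a set $Z$ independently with probability $0.01$. Call $y\in Y$ {\em weak} if it is light or $d(y,Z)<d(y)/200$. A node that is not light has degree greater than $K$, so it is weak with probability $O(1/K)$, by Chebyshev's inequality. We can therefore fix $Z$ with $|Z|\le0.011|X|$ for which only $o(N)$ nodes are weak. Let $Z^+$ consist of $Z$ and one neighbor of each weak node. Every node of $Y$ has a neighbor in $Z^+$.

\medskip\noindent
{\bf Step 3: Filling $Y$.} Place the agents intended for $Y$ uniformly at random. Let $A_1$ and $A_2$ be the sets of red and blue nodes of $Y$. For $x\in X$, the variable $d(x,A_i)$ is hypergeometric, with mean $\tau_i d(x)$ and variance at most its mean. If $x$ is not light, then with probability $1-O(1/K)$,
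\begin{equation}\label{eq:closed}
d(x,A_i)\ge\theta_i d(x)+1\qquad\text{for } i=1,2.
\end{equation}
The expected number of weak nodes in $A_i$ is $o(\tau_iN)$. By Markov's inequality, we can fix a placement in which \eqref{eq:closed} fails for only $o(N)$ nodes of $X$, and each $A_i$ has $o(\tau_iN)$ weak nodes.

\medskip\noindent
{\bf Step 4: Choosing the empty nodes.} Let $X_0$ be the set of nodes in $X\setminus Z^+$ that satisfy \eqref{eq:closed}, and let $M=\lceil0.48(|X|-e)\rceil$. By \eqref{eq:side}, eventually $|X\setminus X_0|\le0.03(|X|-e)$, and so $|X_0|\ge2M+e$.

Let $W_1$ consist of the $M$ nodes $x\in X_0$ with the smallest values of $d(x,A_1)/d(x)$. Let $W_2$ consist of the $M$ nodes $x\in X_0\setminus W_1$ with the smallest values of $d(x,A_2)/d(x)$. Leave empty any set $E$ of $e$ nodes of $X_0\setminus(W_1\cup W_2)$. Condition (C1) holds because $E$ avoids $Z^+$. Condition (C4) holds for both types by \eqref{eq:closed}. Condition (C2) holds for $A_i$ and any subset of $W_i$.

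\medskip\noindent
{\bf Step 5: Placing the red and blue agents on $X$.} Fix $i$, and sample each node of $W_i$ independently with probability $0.9\,\tau_i$. For $y\in A_i$, let $\xi_y$ be its number of sampled neighbors, and let $\lambda_y=\theta_i\,d(y,X\setminus E)$. For every $y\in A_i$ with $\xi_y>\lambda_y$, delete all neighbors of $y$ from the sample. Every subset of what remains satisfies (C3).

As $W_i\subseteq X\setminus E$, the binomial variable $\xi_y$ has mean at most $\frac{18}{19}\lambda_y$. Chernoff's inequality gives $\Pr[\xi_y>\lambda_y]\le\exp(-2\kappa\lambda_y)$ for an absolute constant $\kappa>0$. Moreover, $\mathbb{E}[\xi_y^2]\le(\lambda_y+1)^2$. By the Cauchy--Schwarz inequality, the expected number of deletions caused by $y$ is at most
\[
(\lambda_y+1)\exp(-\kappa\lambda_y).
\]
This is $O(1)$ for every $y$. If $y$ is not weak, then $\lambda_y\ge\theta_i d(y)/200=\Omega(K)$, and the bound is $o(1)$ uniformly in $y$. The set $A_i$ has at most $\tau_iN$ nodes, of which $o(\tau_iN)$ are weak. So the expected total number of deletions is $o(\tau_iN)$. By \eqref{eq:side} and \eqref{eq:tau}, the expected number of remaining nodes is eventually at least
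\[
0.9\,\tau_iM-o(\tau_iN)\ge(0.432-o(1))\,\tau_i(|X|-e)\ge0.4\,\tau_i(|X|-e)\ge\lceil p/2\rceil.
\]
Hence there are sets $B_1\subseteq W_1$ and $B_2\subseteq W_2$, of sizes $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$, that satisfy (C3). Place the remaining red and blue agents on them. The residents of $X$ fill the other $|X|-e-p$ nodes of $X\setminus E$. By Lemma~\ref{lem:test}, this is an equilibrium, a contradiction.
\end{proof}

It remains to show that one of the three constructions always applies.

\begin{theorem}\label{thm:main}
There is a constant $\varepsilon>0$ such that a game on a bipartite topology admits an equilibrium whenever at least one of the following holds:
\begin{enumerate}
\item[(a)] $e\le\varepsilon N$;
\item[(b)] $n_3\le\varepsilon N$;
\item[(c)] at most $\varepsilon N$ nodes have degree less than $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
In a counterexample, (b) implies (a), because $e<r\le n_3$. So, if the theorem is false, there are counterexamples for values of $\varepsilon$ tending to $0$ that all satisfy (a) or all satisfy (c). In both cases $N\to\infty$. By Lemma~\ref{lem:bounded}, $r\to\infty$. We may assume that $r=o(N)$ or $r=\Theta(N)$. We show that, for every fixed $K$, only $o(N)$ nodes are $K$-light. This contradicts Lemma~\ref{lem:heavy}.

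\medskip\noindent
{\bf Case 1: $r=o(N)$.} Choose a uniformly random set $A\subseteq Y$ of size $a$. Since $a\le|Y|/2$, a $K$-light node $x\in X$ has no neighbor in $A$ with probability at least
\[
\left(1-\frac{2d(x)}{|Y|}\right)^{a}\ge\left(1-\frac{2K}{r}\right)^{r}\ge\exp(-4K),
\]
provided that $r\ge4K$. By (P3), fewer than $p$ nodes of $X$ have no neighbor in $A$, whichever $A$ is chosen. Thus $X$ has at most $p\exp(4K)=o(N)$ nodes that are $K$-light. The same argument applies to $Y$.

\medskip\noindent
{\bf Case 2: $r=\Theta(N)$.} The $K$-light nodes now have degree at most $KN/r=O(1)$. Under (c), there are $o(N)$ such nodes. Under (a), we have $e=o(N)$, while $a,b=\Theta(N)$ by Lemma~\ref{lem:lopsided}. By (P4), fewer than $2e$ nodes have degree at most $\min\{a,b\}/e$, and this threshold tends to infinity. So again only $o(N)$ nodes are $K$-light.
\end{proof}

In particular, if there are at least $1/\varepsilon$ types of equal size, then an equilibrium exists on every bipartite topology, with any number of empty nodes.

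\subsection{Planar Topologies}
Theorem~\ref{thm:main} and property (P3) together prevent a large counterexample from having small separators.

\begin{theorem}\label{thm:minor}
For every $h$ there is $N_0$ such that every game on a bipartite topology with at least $N_0$ nodes and no $K_h$ minor admits an equilibrium. In particular, this holds for all sufficiently large planar bipartite topologies.
\end{theorem}

\begin{proof}
Suppose that there is a sequence of such counterexamples. By Theorem~\ref{thm:main}, $|X|,|Y|>e>\varepsilon N$. Rename the sides so that $p\le q$. Then (P1) and (P2) give $a\le|Y|/2$ and $p\le|X|/3$.

Alon, Seymour and Thomas \cite{ast} proved that every graph with $m$ nodes and no $K_h$ minor has a set of at most $h^{3/2}\sqrt m$ nodes whose removal leaves components with at most $2m/3$ nodes. Apply this repeatedly until every component has at most $\sqrt N$ nodes. When a component with $m$ nodes is divided, charge $h^{3/2}/\sqrt m$ to each of its nodes. The charges to one node grow geometrically, so their sum is $O(N^{-1/4})$. Hence $o(N)$ nodes are removed in total.

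Mark each remaining component independently with probability $0.6$. The number of marked nodes on either side has variance at most $N^{3/2}$. So, for some outcome, the marked components contain $0.6|Y|-o(N)\ge a$ nodes of $Y$, and the unmarked components contain $0.4|X|-o(N)\ge p$ nodes of $X$. There is no edge between these two sets, which contradicts (P3).
\end{proof}

\section{Efficiency at Equilibrium}\label{sec:pos}
With two types, the worst equilibrium can have welfare smaller than $\OPT$ by a factor of $n-1$, even on a star, and this factor never exceeds $n$ \cite{nsv}. For the best equilibrium, bipartite and general topologies behave very differently. In this section there are $n_1$ red agents and $n_2\le n_1$ blue agents.

\begin{theorem}\label{thm:pos2}
The price of stability of games with two types on bipartite topologies is exactly $2$. The lower bound holds even for trees with one empty node.
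\end{theorem}

\begin{proof}
If some side has at most $n_2$ nodes, fill it with blue agents. By Lemma~\ref{lem:large}(a), this gives an equilibrium with welfare at least $n_1\ge\OPT/2$. So suppose that both sides have more than $n_2$ nodes.

Take an optimal assignment. Let $U$ be the total utility of the red agents on $X$, where $X$ is the side on which this total is larger. Then $\OPT\le n_2+2U$. Let every blue agent on $X$ trade places with a red agent or an empty node of $Y$, and let $S\subseteq Y$ be the resulting set of blue nodes. If $|\Gamma(S)|\ge n_1$, then Lemma~\ref{lem:large}(b) gives a perfect assignment. Otherwise, fill the empty nodes of $\Gamma(S)$ with red agents from outside $\Gamma(S)$. By the same lemma, this is an equilibrium in which all blue agents have utility $1$.

Every node that contributed a positive amount to $U$ lies in $\Gamma(S)$, so it is still red. No blue agent has left $Y$ and no red agent has entered $Y$, so the utility at this node has not decreased. The welfare is therefore at least $n_2+U\ge\OPT/2$.

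For the lower bound, take two adjacent nodes $h_1$ and $h_2$, attach $L$ leaves to each, and add a path $h_1v_1v_2v_3$. There are two blue agents and one empty node, and all other agents are red. Placing the blue agents on $h_1$ and $h_2$ and leaving $v_3$ empty shows that $\OPT\ge2L$. However, no equilibrium has blue agents on both $h_1$ and $h_2$. If the empty node is adjacent to one of them, the red agent at $v_3$ improves on its utility of $0$ by jumping there. If the empty node is $v_2$ or $v_3$, the agent at $h_2$ raises its utility to $1$ by jumping there. Only blue agents and their neighbors have positive utility, so every equilibrium has welfare at most $L+6$. The claim follows as $L\to\infty$.
\end{proof}

\begin{theorem}\label{thm:posn}
For every $n\ge7$, there is a game with $n$ agents of two types and one empty node that admits an equilibrium and has price of stability at least $(n-4)/5$. Hence, the price of stability for two types on general topologies is $\Theta(n)$.
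\end{theorem}

\begin{proof}
Take a star with center $h$ and $n$ outer nodes, and add two disjoint edges between outer nodes. We call the endpoints of each added edge a {\em pair}, and the other $n-4$ outer nodes {\em pendant}. There are two blue agents and $n-2$ red agents.

If both blue agents and the empty node are pendant, the assignment is an equilibrium, since the blue agents have utility $1$ and a red agent would get $0$ at the empty node. If $h$ is blue, and the other blue agent and the empty node are pendant, the red agents have total utility $(n-6)+4\cdot\frac12$. Thus $\OPT\ge n-4$.

We claim that $h$ is not blue in any equilibrium. Suppose that it is, and let $v$ be the empty node. If $v$ is pendant, or is paired with the second blue agent, then some pair consists of two red agents. They have utility $1/2$ and would get $1$ at $v$. Otherwise, $v$ is paired with a red agent. Then the agent at $h$, which has a blue neighbor, would get utility $1$ at $v$. This proves the claim.

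In every equilibrium, both blue agents are therefore on outer nodes. Only they, the agents paired with them, and the agent at $h$ can have positive utility, so the welfare is at most $5$. The upper bound $O(n)$ follows from the bound on the worst equilibrium in \cite{nsv} recalled above.
\end{proof}

\section{Open Problems}\label{sec:open}
We conjecture that every game with only strategic agents on a bipartite topology admits an equilibrium. By our results, a counterexample would need three types with more than $\varepsilon N$ agents each, between $\varepsilon N$ and $N/4$ empty nodes, and more than $\varepsilon N$ nodes of degree less than $1/\varepsilon$. It would also have the expansion properties (P3) and (P4). In this range, there are too many empty nodes to surround by one type, and the degrees are too small for the concentration used in Lemma~\ref{lem:heavy}. Three types of equal size on a bounded-degree expander are a natural test case.

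It also remains open whether the price of stability on bipartite topologies is bounded by a constant for three or more types. Finally, our equilibria are constructed centrally. We do not know whether, on grids, some sequence of improving jumps leads to an equilibrium from every initial assignment.

\end{document}
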